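# Gaussian Noise Is Optimal up to Logarithmic Factors Against Reconstruction from Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating noise to reconstruction risk can give better accuracy than calibrating it to a privacy budget. Existing methods find the least noise within a chosen family of mechanisms. They leave open whether some other mechanism, designed for the data distribution, could be far more accurate at a similar risk.

We answer this question, up to logarithmic factors, for $d$ linear queries on $n$ i.i.d. records, with any prior and any target-specific auxiliary knowledge. Suppose that a mechanism has error second-moment matrix at most $\Sigma$ and leaks at most $b$ nats per record to an informed attacker, and that $n\ge d/b$. Then Gaussian noise with covariance $O(\Lambda_b^2)\Sigma$ leaks $O(\Lambda_b^4 b)$ nats, where $\Lambda_b=\ln(e+d/b)$. In particular, Gaussian noise is nearly the worst additive noise for every input of finite variance. On finite domains we obtain similar comparisons for reconstruction advantage, taken over all attack goals with a given blind success probability $\kappa$. For additive noise or sufficiently large datasets, the advantage is preserved up to any fixed additive slack, while the error and $\ln(1/\kappa)$ grow by polylogarithmic factors. A nearly logarithmic loss is unavoidable.

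## 1. Introduction

Differential privacy (DP) is often deployed with budgets too large to exclude membership inference. The usual justification is that reconstructing a record is much harder than detecting it. Reconstruction robustness [2, 3] makes this argument quantitative. Guerra-Balboa, Sauer, Arcolezi and Strufe [1] refine it to *reconstruction advantage* (RAD), which allows target-specific auxiliary knowledge and discounts success that does not depend on participation. They determine the RAD of any given mechanism and use it to choose the noise scale.

This settles how much noise a given mechanism needs. It does not settle which mechanism to use, and the comparisons in [1] show that the choice matters. Once risk is the only constraint, a designer may round, subsample, add fake records, or fit the noise to the prior. How much accuracy can this freedom buy?

For DP with small parameters and large datasets, correlated Gaussian noise is known to be nearly optimal for every linear workload [7, 8]. Reconstruction lies outside this theory for two reasons. Its risk is an average over one prior, so lower bounds cannot choose the data. It also tolerates many nats of leakage per record, and the one-dimensional comparison used in [8] deteriorates exponentially in that number.

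We prove a comparison that is linear in the leakage, up to logarithms. Any mechanism can be replaced by Gaussian noise shaped like its own error. Our contributions are as follows.

- **Leakage.** For $n\ge d/b$ i.i.d. records, the replacement multiplies the error by $O(\Lambda_b)$ and a leakage bound $b$ by $O(\Lambda_b^4)$. Neither factor depends on the prior, the auxiliary knowledge or the domain size (Theorem 4.2).
- **RAD for arbitrary mechanisms.** On finite domains with $n\ge d/\ln(1/\kappa)$, advantage at most $\gamma$ against all attacks of baseline $\kappa\le\gamma$ becomes advantage $O(\gamma\log^4 d)$ at baseline $\kappa^{2/\gamma}$ (Theorem 5.2).
- **RAD without a multiplicative loss.** For additive noise, or when $n$ is large compared with the domain, the advantage increases only by an additive slack. The error and the logarithm of the baseline still lose polylogarithmic factors (Theorem 5.3).
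- **Calibration.** For $n\ge d/b$, a formula involving one record determines the least mean squared error at leakage $b$, up to logarithmic factors in both quantities (Corollary 6.1).

The main tool is a new coupling between a short sum of independent records and a Gaussian vector (Proposition 4.1).

## 2. Background

### 2.1 Linear Queries and Mechanisms

A dataset $D=(Z_1,\dots,Z_n)$ consists of independent records with law $\pi$ on a standard Borel space $\mathcal Z$. A workload is a map $q:\mathcal Z\to\mathbb R^d$ with $\mathbb E|q(Z)|^2<\infty$, and $q(D)=\sum_i q(Z_i)$.

A mechanism $\mathcal M$ is any randomized map from $D$ to an estimate $\theta\in\mathbb R^d$. It need not be unbiased or differentially private. For $\Sigma\succ0$, it has *error at most $\Sigma$* if
$$\mathbb E\big[(\theta-q(D))(\theta-q(D))^\top\big]\preceq\Sigma,$$
where the expectation includes $D\sim\pi^n$. It is *additive* if $\theta=q(D)+\xi$ with $\xi$ independent of $D$. We write $\mathcal G_\Sigma$ for the additive mechanism with $\xi\sim\mathcal N(0,\Sigma)$.

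Information is measured in nats. The letter $C$ denotes absolute constants, and
$$\Lambda_b=\ln(e+d/b),\qquad \Lambda=\Lambda_1=\ln(e+d).$$

### 2.2 Attack Resilience

As in [1], the attacker knows $\pi$, the mechanism, the other records $D_-$, and auxiliary knowledge $a(Z)$ about the target $Z$.

For finite $\mathcal Z$, we identify a guess with the set of records for which it succeeds. An attack thus outputs a set $A(\theta,x)\subseteq\mathcal Z$, where $x=a(Z)$. Exact reconstruction outputs a singleton, and reconstruction within distance $\eta$ outputs a ball. We allow arbitrary sets. The *baseline* of $A$ is
$$\sum_x\ \sup_\theta\ \pi\big(A(\theta,x)\cap a^{-1}(x)\big).$$
This is the best success probability that its guesses can achieve without the output.

**Definition 2.1 (adapted from [1]).** $\mathrm{RAD}_\kappa(\mathcal M)$ is the supremum of
$$\Pr_{\theta\sim\mathcal M(D_-,Z)}[Z\in A(\theta,a(Z))]-\Pr_{\theta\sim\mathcal M(D_-,Z')}[Z\in A(\theta,a(Z))]$$
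over target positions, datasets $D_-$, and attacks of baseline at most $\kappa$. Here $Z,Z'\sim\pi$ are independent.

The second probability lies in $[0,\kappa]$. Advantage and success probability therefore differ by at most $\kappa$.

**Definition 2.2.** The *leakage* of $\mathcal M$ is
$$\mathcal L(\mathcal M)=\max_i I\big(Z_i;\theta\mid a(Z_i),Z_{-i}\big).$$

This is the conditional mutual information of Cuff and Yu [11], for a fixed prior and with auxiliary knowledge. For an additive mechanism it equals $I(Z;q(Z)+\xi\mid a(Z))$ and does not depend on $n$.

### 2.3 Results on Gaussian Measures

We use four standard results. Below, $G$ denotes a standard Gaussian vector independent of the other variables.

**Fact 2.3 (Talagrand [17]).** Let $\Gamma$ be a standard Gaussian vector and $V$ any random variable. On an extension of the probability space there is a standard Gaussian $\Gamma'$, independent of $V$, with
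$$\mathbb E|\Gamma-\Gamma'|^2\le2I(\Gamma;V).$$
In particular, $\mathbb E\,|\mathbb E[\Gamma\mid V]|^2\le2I(\Gamma;V)$.

This is the Gaussian transport inequality applied to the conditional laws of $\Gamma$. The optimal couplings can be chosen measurably [18, Corollary 5.22].

**Fact 2.4 (Guo, Shamai and Verdú [19]).** Let $X$ be square integrable and $U$ arbitrary. Put
$$J(t)=I(X;\sqrt tX+G\mid U),\qquad E_t=\mathbb E\operatorname{Cov}(X\mid U,\sqrt tX+G).$$
Then $J(t)=\frac12\int_0^t\operatorname{tr}E_u\,du$. The matrices $E_t$ decrease with $t$ and satisfy $tE_t\preceq I$. Hence
$$\tfrac t2\operatorname{tr}E_t\le J(t)\le\tfrac t2\operatorname{tr}E_0.\tag{1}$$

**Fact 2.5 (innovations [20]).** Let $R$ be square integrable and let $W$ be a Brownian motion independent of $(R,T)$. Put $Y_u=uR+W_u$ and $\mathcal F_u=\sigma(T,Y_v:v\le u)$. Then $Y_u-\int_0^u\mathbb E[R\mid\mathcal F_v]\,dv$ is an $(\mathcal F_u)$-Brownian motion. In particular, it is independent of $T$.

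**Fact 2.6 (Hermite expansion; see [16]).** A vector-valued function $h$ that is square integrable for the Gaussian measure has an orthogonal expansion $h=\sum_{j\ge0}h_j$. Its linear part is $h_1(g)=\mathbb E[h(G)G^\top]g$. For $|\rho|\le1$,
$$\mathbb E\,h\big(\rho g+\sqrt{1-\rho^2}\,G\big)=\sum_j\rho^jh_j(g).$$

## 3. Review of the Related Work

**Attack-based calibration.** The bounds in [1–4] control the risk of a given mechanism or privacy guarantee. Cairney-Leeming, Bombari and Mondelli [5] locate the budget at which concentrated DP stops preventing reconstruction, using an attack on an output-perturbed linear model. Our question concerns all mechanisms for a given workload and prior.

**Optimal mechanisms for linear queries.** Hardt and Talwar [6] began the workload-by-workload study of optimal error. Nikolov, Talwar and Zhang [7] showed that correlated Gaussian noise is nearly optimal for small $(\varepsilon,\delta)$ on large datasets.

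The closest antecedent is the work of Edmonds, Nikolov and Ullman [8]. They replace private additive noise by Gaussian noise of proportional covariance, and treat other mechanisms through a reduction from [9]. We take the idea of this replacement from them. Their comparison works one direction at a time. This cannot give our result, because scalar noise of unit variance can hide a shift of size $e^{\Omega(\varepsilon)}$ when $\varepsilon$ is large. For a Euclidean sensitivity constraint and small $\delta$, asymptotic optimality of Gaussian noise among additive mechanisms is studied in [10].

**Worst-case additive noise.** Under a covariance constraint, Gaussian noise minimizes mutual information when the input is Gaussian [13]. This already fails for binary inputs [14]. Zamir and Erez [15] address the dual question of how much a Gaussian *input* loses under arbitrary noise. PAC privacy [12] calibrates Gaussian noise from a covariance matrix, and the upper bound in Corollary 6.1 uses the same square-root allocation. We know of no earlier comparison with Gaussian noise that holds for all inputs and loses only logarithmic factors.

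**Techniques.** Our proof borrows the polynomial device behind Pisier's $K$-convexity bound [16]. That bound also underlies E. Milman's mean-width estimate for isotropic convex bodies [21], which suggested its use here. Gaussian couplings of sums appear in Wasserstein central limit theorems [22, 23], where general bounded vectors require at least on the order of $d$ summands. We need only an inverse-logarithmic correlation, but from far fewer summands.

## 4. Near-Optimality of Gaussian Noise

The argument runs as follows. Suppose that Gaussian noise reveals about $L$ nats of a record, spread over $r$ directions. We show that a sum of about $r/L$ records can then be correlated with an $r$-dimensional Gaussian vector. An accurate estimate of the sum inherits this correlation, so it carries nearly $r$ nats. That amounts to nearly $L$ nats per record.

We begin with the coupling. In its application, $T$ is side information and $R$ is the part of a record's contribution that $T$ leaves unexplained.

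**Proposition 4.1 (Gaussian coupling of short sums).** Let $T$ and $R\in\mathbb R^r$ be functions of a random variable $V$, with $\mathbb ER=0$. Suppose that, for some $\lambda>0$,
$$\operatorname{Cov}R\preceq2\lambda I,\qquad \mathbb E\operatorname{Cov}(R\mid T,R+G)\succeq\tfrac\lambda4I.\tag{2}$$
Let $N\ge4$ and $k\ge1$ be integers with $2^{-N}\le\lambda$ and $k\le\lceil2^{-10}/\lambda\rceil$. Then there are independent copies $V_1,\dots,V_k$ of $V$, and a standard Gaussian $\Gamma$ independent of $(T_1,\dots,T_k)$, such that
$$\mathbb E\Big\langle\sum_{i=1}^kR_i,\Gamma\Big\rangle\ge\frac{k\lambda r}{32N}.$$

*Proof.* **Step 1: coupling one record.** Take $W$ independent of $V$ and use the notation of Fact 2.5. The vector
$$B=W_1+\int_0^1\big(R-\mathbb E[R\mid\mathcal F_u]\big)\,du$$
is standard Gaussian, independent of $T$, and $\mathcal F_1$-measurable. Moreover,
$$H:=\mathbb E[RB^\top]=\int_0^1\mathbb E\operatorname{Cov}(R\mid\mathcal F_u)\,du.$$
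The bridge $(Y_u-uY_1)_{u\le1}$ is independent of $(V,Y_1)$. Thus $\mathcal F_1$ carries the same information about $V$ as $(T,R+W_1)$. By (2) and (1),
$$\tfrac\lambda4I\preceq H\preceq2\lambda I,\qquad I(V;B)=I(V;B\mid T)\le\tfrac12\mathbb E|R|^2\le\lambda r.\tag{3}$$
Write $h(B)=\mathbb E[R\mid B]$. Then $h_1(g)=Hg$ and $\mathbb E|h(B)|^2\le2\lambda r$.

**Step 2: making the conditional mean nearly linear.** Bernstein's inequality gives $|p'(0)|\le2N\max_{[-1/2,1/2]}|p|$ for real polynomials $p$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-\frac12,\frac12]$ with $\int p\,d\mu=p'(0)$ for all such $p$ and with total variation $M\le2N$.

Define a Markov kernel from $g\in\mathbb R^r$ to pairs $\mathbf V=(V,V')$ as follows.

1. Draw $\rho$ from $|\mu|/M$ and put $B=\rho g+\sqrt{1-\rho^2}\,G$.
2. Draw $T^*$ from the law of $T$. Then draw $V^*$ from the conditional law of $V$ in Step 1, given the values $(T^*,B)$.
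3. Draw an independent copy $V^\circ$ of $V$.
4. Output $(V^*,V^\circ)$ if $\frac{d\mu}{d|\mu|}(\rho)=1$, and $(V^\circ,V^*)$ otherwise.

Let the input be a standard Gaussian $\Gamma$. Given $\rho$, the vector $B$ is standard Gaussian, so $V$ and $V'$ are independent copies of the original variable. Since $\rho$ is independent of $\Gamma$, data processing and (3) give
$$I(\Gamma;\mathbf V)\le I(\Gamma;V^*\mid\rho)\le\lambda r.\tag{4}$$
Also, the law of $(T,T')$ does not depend on the input.

Put $f(g)=\mathbb E[R-R'\mid\Gamma=g]$. Fact 2.6 and the choice of $\mu$ yield
$$f=\frac1M\Big(h_1+\sum_{j>N}c_jh_j\Big),\qquad c_j=\int\rho^j\,d\mu(\rho).$$
For $j>N$ we have $c_j^2\le M^24^{-j}\le N^24^{-N}\le2^{-N}\le\lambda$. By orthogonality and (3),
$$\mathbb E\langle f(\Gamma),\Gamma\rangle=\frac{\operatorname{tr}H}M\ge\frac{\lambda r}{4M},\qquad
\mathbb E|f(\Gamma)|^2\le\frac{\|H\|_F^2+2\lambda^2r}{M^2}\le\frac{8\lambda^2r}{M^2}.\tag{5}$$

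**Step 3: reusing one Gaussian vector.** Start with a standard Gaussian $\Gamma$. We construct pairs $\mathbf V_1,\dots,\mathbf V_k$ in order, maintaining
$$I(\Gamma;\mathbf V_{<i})\le(i-1)\lambda r.\tag{6}$$
Given (6), Fact 2.3 provides a standard Gaussian $\Gamma_i$, independent of $\mathbf V_{<i}$, with
$$\mathbb E|\Gamma-\Gamma_i|^2\le2(i-1)\lambda r.$$
Obtain $\mathbf V_i$ by applying the kernel to $\Gamma_i$ with fresh randomness. Then $(\Gamma_i,\mathbf V_i)$ is independent of $\mathbf V_{<i}$. By data processing and (4),
$$I(\Gamma;\mathbf V_i\mid\mathbf V_{<i})\le I(\Gamma_i;\mathbf V_i)\le\lambda r,$$
so (6) is maintained.

The pairs $\mathbf V_i$ are therefore i.i.d. Each $(T_i,T_i')$ is independent of $(\Gamma,\mathbf V_{<i})$, because its law does not depend on the kernel's input. By induction, $\Gamma$ is independent of the whole collection $(T_i,T_i')_{i\le k}$.

Finally, (5) and Cauchy–Schwarz give
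$$\begin{aligned}
\mathbb E\langle R_i-R_i',\Gamma\rangle
&=\mathbb E\langle f(\Gamma_i),\Gamma_i\rangle+\mathbb E\langle f(\Gamma_i),\Gamma-\Gamma_i\rangle\\
&\ge\frac{\lambda r}M\Big(\frac14-4\sqrt{(i-1)\lambda}\Big)\ge\frac{\lambda r}{16N},
\end{aligned}$$
since $(i-1)\lambda\le2^{-10}$ and $M\le2N$. Sum over $i$. Either $(V_i)_{i\le k}$ with $\Gamma$, or $(V_i')_{i\le k}$ with $-\Gamma$, contributes at least half of the total. ∎

Step 2 is what makes the reuse possible. Each record disturbs the conditional law of $\Gamma$, and the resulting loss is proportional to the norm of $f$. Removing the nonlinear terms reduces the bound on its squared norm from order $\lambda r$ to order $\lambda^2r$.

We now prove the main result.

**Theorem 4.2 (Gaussian replacement).** There is an absolute constant $C_0\ge1$ with the following property. Let $\pi$, $q$ and $a$ be as in Section 2, and let $b>0$. Suppose that $\mathcal M$ has error at most $\Sigma$ and $\mathcal L(\mathcal M)\le b$. Suppose also that $n\ge d/b$ or that $\mathcal M$ is additive. Then
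$$\mathcal L(\mathcal G_{\sigma^2\Sigma})\le C_0\Lambda_b^4\,b\qquad\text{for every }\sigma\ge C_0\Lambda_b.$$

*Proof.* The error and leakage of an additive mechanism do not depend on $n$, so we may assume $n\ge d/b$. Multiplying $q$ and $\theta$ by $\Sigma^{-1/2}$, we may also assume $\Sigma=I$.

Use Fact 2.4 with $X=q(Z)$ and $U=a(Z)$. Then $\mathcal L(\mathcal G_{\sigma^2I})=J(\sigma^{-2})$. Set
$$N=\lceil\log_2(1+d/b)\rceil+4,\qquad t_0=(2^{16}N)^{-2}.$$
Since $N=O(\Lambda_b)$ and $J$ is increasing, it suffices to show $J(t_0)=O(\Lambda_b^4b)$.

Write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, and define
$$L=\sup_{0<t\le t_0}\ \max_{j\le d}\ j\,\lambda_j(tE_t)\le d.$$
Steps 1–3 prove that
$$L\le2^{16}N^2b.\tag{7}$$
For this purpose we may assume $L\ge b$.

**Step 1: choosing a scale and a subspace.** Choose $t\le t_0$ and $j$ with $j\lambda_j(tE_t)\ge L/2$. Put $\lambda=L/j$ and $r=\lceil j/2\rceil$.

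Inside the span of the top $j$ eigenvectors of $E_t$, choose an $r$-dimensional subspace $F$ orthogonal to the top $\lfloor j/2\rfloor$ eigenvectors of $E_{t/2}$. As quadratic forms on $F$,
$$tE_t\succeq\frac\lambda2I,\qquad \frac t2E_{t/2}\preceq\frac{L}{\lfloor j/2\rfloor+1}I\preceq2\lambda I.\tag{8}$$
Let $\Pi$ be the orthogonal projection onto $F\cong\mathbb R^r$. With an independent standard Gaussian $G_0$, define
$$T=\big(a(Z),\sqrt{t/2}\,X+G_0\big),\qquad R=\sqrt{t/2}\;\Pi\big(X-\mathbb E[X\mid T]\big),\qquad V=(Z,T).$$
The second inequality in (8) gives $\operatorname{Cov}R\preceq2\lambda I$.

The pair $(T,R+G)$ can be computed from $a(Z)$ and two independent Gaussian observations of $X$, each with parameter $t/2$. These two observations are equivalent to one with parameter $t$. Therefore, on $F$,
$$\mathbb E\operatorname{Cov}(R\mid T,R+G)\succeq\tfrac t2E_t\succeq\tfrac\lambda4I.$$
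Thus (2) holds. We also have $\lambda\ge b/d\ge2^{-N}$.

Put $k=\min\{n,\lceil2^{-10}/\lambda\rceil\}$ and $y=\lambda r\ge L/2$. Proposition 4.1 gives $V_1,\dots,V_k$ and $\Gamma$ such that $S=\sum_{i\le k}R_i$ satisfies
$$\mathbb E\langle S,\Gamma\rangle\ge\frac{ky}{32N},\qquad \mathbb E|S|^2\le2ky.\tag{9}$$

**Step 2: the output says little about $\Gamma$.** Draw $Z_{k+1},\dots,Z_n\sim\pi$ independently of everything so far. The resulting dataset has law $\pi^n$. Run $\mathcal M$ on it with fresh randomness, and put
$$\mathcal C=(T_1,\dots,T_k,Z_{k+1},\dots,Z_n).$$
Since $\Gamma$ is independent of $\mathcal C$, data processing gives
$$I(\Gamma;\theta,\mathcal C)=I(\Gamma;\theta\mid\mathcal C)\le\sum_{i\le k}I(Z_i;\theta\mid\mathcal C,Z_{<i}).$$
Given $T_i$, the record $Z_i$ is independent of the other records and their side information. Conditioning on all of them can only increase the $i$-th term. Hence
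$$\begin{aligned}
I(Z_i;\theta\mid\mathcal C,Z_{<i})&\le I(Z_i;\theta\mid T_1,\dots,T_k,Z_{-i})\\
&\le I(Z_i,T_1,\dots,T_k;\theta\mid a(Z_i),Z_{-i})\\
&=I(Z_i;\theta\mid a(Z_i),Z_{-i})\le b.
\end{aligned}$$
The equality holds because $\theta$ is independent of the side information given $D$. We conclude that
$$I(\Gamma;\theta,\mathcal C)\le kb.\tag{10}$$

**Step 3: using accuracy.** Let $\widehat S=\mathbb E[S\mid\theta,\mathcal C]$. The sum $S$ differs from $\sqrt{t/2}\,\Pi q(D)$ by a function of $\mathcal C$. The error assumption therefore gives $\mathbb E|S-\widehat S|^2\le tr/2$. By (9), (10) and Fact 2.3,
$$\frac{ky}{32N}\le\mathbb E\langle S-\widehat S,\Gamma\rangle+\mathbb E\big\langle\widehat S,\mathbb E[\Gamma\mid\theta,\mathcal C]\big\rangle\le\sqrt t\,r+2k\sqrt{yb}.$$
Our choice of $k$ gives $r/k\le d/n+2^{10}y\le b+2^{10}y$. Divide by $k$ and use $\sqrt t\le2^{-16}/N$ to obtain
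$$y\le2^{-10}b+128N\sqrt{yb}\le2^{-10}b+\tfrac y2+2^{13}N^2b.$$
Thus $y\le2^{15}N^2b$, which proves (7).

**Step 4: summing over directions and scales.** Put $L'=2^{16}N^2b$. For every $t\le t_0$, inequality (7) and $tE_t\preceq I$ give
$$\operatorname{tr}(tE_t)\le\int_0^d\min\{1,L'/u\}\,du\le2L'\Lambda_b.$$
Let $t_1=t_0/(e+d/b)$ and $Y=\sqrt{t_1}\,q(Z_1)+G$. Given $\theta$ and $Z_{-1}$, one can estimate $q(Z_1)$ with mean squared error at most $d$. By the chain rule and (1),
$$J(t_1)\le I(Z_1;\theta\mid a(Z_1),Z_{-1})+I(Z_1;Y\mid\theta,a(Z_1),Z_{-1})\le b+\tfrac12t_1d\le2b.$$
Consequently,
$$J(t_0)=J(t_1)+\frac12\int_{t_1}^{t_0}\operatorname{tr}(tE_t)\,\frac{dt}t\le2b+L'\Lambda_b^2=O(\Lambda_b^4b).\qquad∎$$

The additive case without auxiliary knowledge is a statement about channels.

**Corollary 4.3 (worst additive noise).** Let $X$ and $\xi$ be independent square-integrable vectors in $\mathbb R^d$, with $\operatorname{Cov}\xi\preceq\Sigma$ and $\Sigma\succ0$. If $b>0$ and $I(X;X+\xi)\le b$, then
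$$I\big(X;X+C_0\Lambda_b\Sigma^{1/2}G\big)\le C_0\Lambda_b^4\,b.$$

*Proof.* Center $\xi$ and apply Theorem 4.2 with $q$ the identity and $a$ constant. ∎

For $b\ge1$, the choice $\sigma=C_0\Lambda$ always works. Hence, if $\Sigma$ bounds the error on every dataset and $n\ge d$, one Gaussian mechanism serves all priors and all auxiliary knowledge simultaneously.

## 5. RAD Bounds for the Gaussian Replacement

Small RAD does not imply small leakage. A mechanism that publishes a long record with small probability can have large mutual information. We remove this obstacle by giving the attacker a shortlist, which caps the information available about a record.

In this section, $\mathcal Z$ has finite size $m$ and $\pi$ has full support. For $s\ge2$, the *shortlist model* draws $x$ from the law of $a(Z)$. It then draws $z^1,\dots,z^s$ independently from $\pi(\cdot\mid x)$, and an index $j$ uniformly from $\{1,\dots,s\}$. The mechanism receives $z^j$, and the attacker knows the list.

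This is an instance of Section 2, with record $(z^1,\dots,z^s,j)$ and auxiliary knowledge $(z^1,\dots,z^s)$. Since $Z=z^j$ has law $\pi$, the error of a mechanism is unchanged.

Fix a target position and $D_-$. Let $p(\theta\mid z)$ be the output densities with respect to a common dominating measure. Define
$$p(\theta\mid x)=\sum_z\pi(z\mid x)p(\theta\mid z),\qquad \iota=\ln\frac{p(\theta\mid Z)}{p(\theta\mid a(Z))},\qquad I_s=I(j;\theta\mid z^1,\dots,z^s).$$
The next lemma is a variant of standard multi-sample bounds on mutual information [24].

**Lemma 5.1.**

(a) For any probability densities $g_x$,
$$I_s\le\ln2+\mathbb E\min\Big\{\ln\frac{p(\theta\mid Z)}{g_{a(Z)}(\theta)},\ \ln s\Big\}.$$

(b) Every attack of baseline at most $\kappa'$ succeeds with probability at most
$$\frac{I_s+2}{\ln s}+s\kappa'.$$

(c) Some attack of baseline at most $\kappa$ succeeds with probability $\Pr[\iota>\ln(1/\kappa)]$.

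*Proof.* (a) Mutual information is at most the average relative entropy to any reference law. Given the list, use the reference density $\frac12g_x+\frac1{2s}\sum_lp(\cdot\mid z^l)$.

(b) We have
$$I_s=\mathbb E\ln\frac{p(\theta\mid z^j)}{\frac1s\sum_lp(\theta\mid z^l)}.$$
Average the denominator over the other $s-1$ candidates. Jensen's inequality gives
$$I_s\ge-\mathbb E\ln(s^{-1}+e^{-\iota})\ge\mathbb E\min\{\iota,\ln s\}-\ln2.$$
The negative part of $\iota$ has mean at most $\mathbb Ee^{-\iota}\le1$. Hence $\Pr[\iota>\ln s]\le(I_s+2)/\ln s$. On the complementary event, $p(\theta\mid Z)\le s\,p(\theta\mid a(Z))$, so that event contributes at most $s\kappa'$ to the success probability.

(c) Output $\{z:a(z)=x,\ p(\theta\mid z)>p(\theta\mid x)/\kappa\}$. By Markov's inequality, this set has mass at most $\kappa$ under $\pi(\cdot\mid x)$. ∎

**Theorem 5.2 (arbitrary mechanisms).** Let $\mathcal Z$ be finite, $0<\kappa\le\gamma\le\frac12$, and $n\ge d/\ln(1/\kappa)$. Suppose that $\mathcal M$ has error at most $\Sigma$ and $\mathrm{RAD}_\kappa(\mathcal M)\le\gamma$. Then
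$$\mathrm{RAD}_{\kappa'}(\mathcal G_{\sigma^2\Sigma})\le C\Lambda^4\gamma,\qquad\text{where }\sigma=C_0\Lambda,\quad\kappa'=\kappa^{2/\gamma}.$$

*Proof.* Put $u=\ln(1/\kappa)$ and $s=\lceil e^{u/\gamma}\rceil$. Then $u/\gamma\le\ln s\le2u/\gamma$.

For every position and every $D_-$, Lemma 5.1(c) gives $\Pr[\iota>u]\le\gamma+\kappa\le2\gamma$. Part (a), with $g_x=p(\cdot\mid x)$, gives
$$I_s\le\ln2+u+2\gamma\ln s\le6u.$$
Averaging over $D_-$ shows that $\mathcal M$ has leakage at most $6u$ in the shortlist model.

Apply Theorem 4.2 in that model with $b=6u\ge1$. The Gaussian mechanism has $I_s\le6C_0\Lambda^4u$, and this quantity does not depend on $D_-$. By Lemma 5.1(b), an attack of baseline at most $\kappa'$ succeeds against it with probability at most
$$\frac{\gamma\,(6C_0\Lambda^4u+2)}{u}+2\kappa^{1/\gamma}=O(\Lambda^4\gamma).\qquad∎$$

Theorem 5.2 places no condition on the domain size, but it is informative only when $\gamma<1/(C\Lambda^4)$. The next result covers every level of risk, under a stronger assumption on the mechanism or on $n$.

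**Theorem 5.3 (preserving the advantage).** Let $\mathcal Z$ be finite, $0<\tau\le\frac12$, and $0<\kappa\le\tau/\Lambda$. Suppose that $\mathcal M$ has error at most $\Sigma$, and that $\mathcal M$ is additive or $n\ge m/\tau^2$. Then
$$\mathrm{RAD}_{\kappa'}(\mathcal G_{\sigma^2\Sigma})\le\mathrm{RAD}_\kappa(\mathcal M)+5\tau,$$
where
$$\sigma^2=\frac{C\Lambda^2}{\tau}\ln\frac\Lambda\tau,\qquad\kappa'=\kappa^{C\Lambda^4/\tau}.$$

*Proof.* **Step 1: reduction to additive noise.** Put $\beta=\mathrm{RAD}_\kappa(\mathcal M)+2\tau$. Let $\xi$ have the law of $\theta-q(D)$ and be independent of $Z\sim\pi$. We claim that an attack of baseline at most $\kappa$ that observes $q(Z)+\xi$ succeeds with probability at most $\beta$.

This is immediate if $\mathcal M$ is additive. Otherwise, choose a target position $i$ uniformly. Given $(D,\theta)$, the record $Z_i$ follows the empirical distribution of $D$. The expected total variation distance of this distribution from $\pi$ is at most $\frac12\sqrt{m/n}\le\tau$.

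Thus $(Z_i,\theta-q(D))$ is within distance $\tau$ of $(Z,\xi)$. An informed attacker can compute $q(Z_i)+\theta-q(D)$ by subtracting the other records from $\theta$. Since $\kappa\le\tau$, the claim follows.

**Step 2: reducing the failure probability.** Let $p(\cdot\mid z)$ now be the density of $q(z)+\xi$. Call a noise value $v$ *bad for $z$* if
$$p(q(z)+v\mid z)>p(q(z)+v\mid a(z))/\kappa.$$
Let $\delta_z$ be the probability that $\xi$ is bad for $z$. By Lemma 5.1(c), $\mathbb E\delta_Z\le\beta$. Call $z$ *exposed* if $\delta_z>1-\tau$. Then
$$\Pr[Z\text{ is exposed}]\le\min\{1,\beta/(1-\tau)\}\le\beta+\tau.\tag{11}$$

Let $\xi_1,\dots,\xi_h$ be independent copies of $\xi$. Write $P_z$ for the law of $q(z)+\xi_1+\dots+\xi_h$, and put $Q_x=\sum_z\pi(z\mid x)P_z$. For each $l$, the part of $P_z$ on which $\xi_l$ is not bad for $z$ is dominated by $Q_{a(z)}/\kappa$. Hence, for every event $E$,
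$$P_z(E)\le\frac h\kappa Q_{a(z)}(E)+\delta_z^h.$$
Take $E=\{dP_z/dQ_{a(z)}>2h/\kappa\}$. The first term on the right is then at most $P_z(E)/2$. For unexposed $z$, this gives
$$P_z\Big(\frac{dP_z}{dQ_{a(z)}}>\frac{2h}\kappa\Big)\le2e^{-\tau h}.\tag{12}$$

**Step 3: Gaussian replacement.** Choose
$$w=\frac{C_0\Lambda^4+2}\tau,\qquad h=\Big\lceil\frac{\ln(8w)}\tau\Big\rceil,\qquad b=2\ln\frac{4h}\kappa,\qquad s=\lceil e^{wb}\rceil.$$
Let $a'(z)$ reveal $a(z)$, whether $z$ is exposed, and $z$ itself if it is exposed. Consider the noise $\xi_1+\dots+\xi_h$ in the shortlist model for $a'$.

In Lemma 5.1(a), use the reference law $Q_{a(z)}$ for unexposed records and $P_z$ for exposed ones. By (12) and $\ln s\le2wb$,
$$I_s\le\ln(4h/\kappa)+2e^{-\tau h}\ln s\le b.$$
After centering, this additive mechanism has error at most $h\Sigma$. By Theorem 4.2, $\mathcal G_{\sigma^2\Sigma}$ has $I_s\le C_0\Lambda^4b$ whenever $\sigma^2\ge C_0^2\Lambda^2h$. The stated $\sigma$ meets this condition for large enough $C$.

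Take any attack of baseline at most $\kappa'$ and delete the exposed records from its guesses. The resulting attack has baseline at most $\kappa'$ with respect to $a'$. By Lemma 5.1(b), it succeeds with probability at most $\tau+s\kappa'$.

Since $\kappa\le\tau/\Lambda$, we have $b=O(\ln(1/\kappa))$. Therefore $\ln(s/\tau)=O(\Lambda^4\tau^{-1}\ln(1/\kappa))$, and $s\kappa'\le\tau$ for large enough $C$. Together with (11), this bounds the success probability of the original attack by $\beta+3\tau$. ∎

Both theorems assume protection against *all* attacks of baseline at most $\kappa$. They make no optimality claim for a mechanism designed to defeat one fixed goal. Table 1 summarizes the results.

| Result | Assumption on $\mathcal M$ or $n$ | Factor in error | Guarantee for Gaussian noise |
|---|---|---|---|
| Theorem 4.2 | additive, or $n\ge d/b$ | $O(\Lambda_b)$ | leakage $O(\Lambda_b^4b)$ |
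| Theorem 5.2 | $n\ge d/\ln(1/\kappa)$ | $O(\Lambda)$ | RAD $O(\Lambda^4\gamma)$ at baseline $\kappa^{2/\gamma}$ |
| Theorem 5.3 | additive, or $n\ge m/\tau^2$ | $O\big(\Lambda\sqrt{\ln(\Lambda/\tau)/\tau}\big)$ | RAD $\gamma+5\tau$ at baseline $\kappa^{O(\Lambda^4/\tau)}$ |

*Table 1. Replacing a mechanism with leakage $b$, or with RAD $\gamma$ at baseline $\kappa$. The last two rows need a finite domain and, respectively, $\kappa\le\gamma\le1/2$ and $\kappa\le\tau/\Lambda$.*

## 6. Consequences for Noise Calibration

Theorem 4.2 reduces a search over mechanisms on $n$ records to a question about one record. Define
$$\Phi(b)=\inf\Big\{\operatorname{tr}\Big[\big(\mathbb E\operatorname{Cov}(q(Z)\mid a(Z),T)\big)^{1/2}\Big]\ :\ I(Z;T\mid a(Z))\le b\Big\}.$$
This measures the uncertainty left after the most useful $b$ nats about a record have been disclosed. Let $\mathrm{err}_n(b)$ be the infimum of $(\mathbb E|\theta-q(D)|^2)^{1/2}$ over all mechanisms with leakage at most $b$.

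**Corollary 6.1 (optimal error).** For $\pi$, $q$ and $a$ as in Section 2, $b>0$ and $n\ge d/b$,
$$\frac{\Phi(C_0\Lambda_b^4b)}{C\Lambda_b^3\sqrt b}\ \le\ \mathrm{err}_n(b)\ \le\ \frac{\Phi(b/2)}{\sqrt b}.$$
The upper bound is approached by Gaussian mechanisms.

*Proof.* For the upper bound, take $T$ with $I(Z;T\mid a(Z))\le b/2$. Let $E$ be any positive definite upper bound on $\mathbb E\operatorname{Cov}(q(Z)\mid a(Z),T)$, and put
$$\Sigma=b^{-1}(\operatorname{tr}E^{1/2})\,E^{1/2}.$$
The chain rule and (1) give $\mathcal L(\mathcal G_\Sigma)\le b/2+\frac12\operatorname{tr}(\Sigma^{-1}E)=b$. The mean squared error is $(\operatorname{tr}E^{1/2})^2/b$. Take the infimum over $E$ and $T$.

For the lower bound, let $\mathcal M$ have leakage at most $b$ and error at most $\Sigma$. Put
$$\Sigma'=C_0^2\Lambda_b^2\Sigma,\qquad T=q(Z)+\Sigma'^{1/2}G,\qquad E=\mathbb E\operatorname{Cov}(q(Z)\mid a(Z),T).$$
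Theorem 4.2 gives $I(Z;T\mid a(Z))\le C_0\Lambda_b^4b$. By (1), $\operatorname{tr}(\Sigma'^{-1}E)\le2C_0\Lambda_b^4b$. Cauchy–Schwarz now yields
$$\Phi(C_0\Lambda_b^4b)\le\operatorname{tr}E^{1/2}\le\sqrt{\operatorname{tr}(\Sigma'^{-1}E)\operatorname{tr}\Sigma'}\le C\Lambda_b^3\sqrt{b\operatorname{tr}\Sigma}.$$
Take the infimum over $\Sigma$ and $\mathcal M$. ∎

**Example 6.2 (higher-order correlations).** Let $Z$ be uniform on $\{\pm1\}^p$, with no auxiliary knowledge. Let $q$ list the $d=\binom pw$ products of $w\ge1$ distinct attributes. If $I(Z;T)\le b$, the matrix $E=\mathbb E\operatorname{Cov}(q(Z)\mid T)$ satisfies $E\preceq I$. The inequalities of Pinsker and Shearer give
$$d-\operatorname{tr}E\le2\sum_{|S|=w}I(Z_S;T)\le\frac{2dwb}p.$$
Thus $d/2\le\Phi(b)\le d$ for $b\le p/(4w)$.

Suppose that $n\ge d/b$ and $C_0\Lambda_b^4b\le p/(4w)$. Then the optimal root mean squared error per query is $\sqrt{d/b}$, up to a factor $O(\Lambda_b^3)$. Allowing $b$ nats instead of one therefore saves only about a factor $\sqrt b$, until $b$ approaches the entropy of a record.

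The next two examples show that the two qualifications in Theorem 4.2 cannot be dropped.

**Example 6.3 (a nearly logarithmic loss is necessary).** Let $q(Z)$ be a uniformly random standard basis vector of $\mathbb R^d$, with no auxiliary knowledge. Fix $c>0$ and put $v=(\ln d)^{-2c-2}$. Add independent geometric noise with $\Pr[\xi_i=l]=(1-v)v^l$ for $l\ge0$, and subtract its mean.

For large $d$, the error is at most $\Sigma=4vI$. Adding a record multiplies the probability of any output by at most $1/v$. The leakage is therefore at most $\ln(1/v)=O(\ln\ln d)$, and $\mathrm{RAD}_\kappa\le v$ at $\kappa=v^2$.

Gaussian noise with covariance $(\ln d)^{2c}\Sigma$ has standard deviation $2/\ln d$ per coordinate. Rounding recovers $Z$ with probability $1-o(1)$. Its leakage is $(1-o(1))\ln d$, and its RAD at baseline $1/d$ is $1-o(1)$. Hence, under any fixed polylogarithmic increase in error, the leakage and the exponent of the baseline must lose a factor $\Omega(\ln d/\ln\ln d)$.

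**Example 6.4 (a condition on $n$ is necessary).** Let $q(Z)$ be uniform on $\{\pm1\}^d$, with no auxiliary knowledge, and let $\mathcal M$ always output zero. It has no leakage and has error $nI$. For $\sigma\ge1$, Gaussian noise with covariance $\sigma^2nI$ leaks $\Omega(d/(\sigma^2n))$ nats. The condition $n\ge d/b$ is therefore needed, up to logarithmic factors.

## 7. Conclusion

Reconstruction advantage determines how much noise a chosen mechanism needs. We have shown that, for linear queries on sufficiently many i.i.d. records, choosing correlated Gaussian noise costs only polylogarithmic factors in second-moment error and leakage. This holds for every prior and every form of target-specific auxiliary knowledge. On finite domains it extends to reconstruction advantage, under the conditions in Table 1.

The constants are large and have not been optimized, so the results describe scaling and do not prescribe numerical parameters. The best loss in leakage lies between $\log d/\log\log d$ and $\log^4d$. It also remains open whether Theorem 5.3 holds for arbitrary mechanisms when $n$ is only polynomial in $d$.

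## References

[1] P. Guerra-Balboa, A. Sauer, H. H. Arcolezi, T. Strufe. Understanding disclosure risk in differential privacy with applications to noise calibration and auditing. arXiv:2603.12142, 2026.

[2] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.

[3] J. Hayes, S. Mahloujifar, B. Balle. Bounding training data reconstruction in DP-SGD. *NeurIPS*, 2023.

[4] B. Kulynych, J. F. Gomez, G. Kaissis, J. Hayes, B. Balle, F. P. Calmon, J. L. Raisaro. Unifying re-identification, attribute inference, and data reconstruction risks in differential privacy. *NeurIPS*, 2025.

[5] M. Cairney-Leeming, S. Bombari, M. Mondelli. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.

[6] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[7] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

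[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[9] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

[10] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

[11] P. Cuff, L. Yu. Differential privacy as a mutual information constraint. *CCS*, 2016.

[12] H. Xiao, S. Devadas. PAC privacy: automatic privacy measurement and control of data processing. *CRYPTO*, 2023.

[13] S. Diggavi, T. Cover. The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory* 47, 2001.

[14] S. Shamai, S. Verdú. Worst-case power-constrained noise for binary-input channels. *IEEE Trans. Inf. Theory* 38, 1992.

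[15] R. Zamir, U. Erez. A Gaussian input is not too bad. *IEEE Trans. Inf. Theory* 50, 2004.

[16] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*, Chapter 2. Cambridge University Press, 1989.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.

[18] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

[20] M. Fujisaki, G. Kallianpur, H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.* 9, 1972.

[21] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *Int. Math. Res. Not.*, 2015.

[22] A. Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170, 2018.

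[23] R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2020.

[24] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. *ICML*, 2019.
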